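# Hidden Cliques and Sums of Squares: A Nearly Tight Tradeoff at Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many levels of the sum-of-squares hierarchy are needed to certify that a random graph on $n$ vertices has no clique of size $t$.

For every $d\le\log n$, we show that the value of level $d$ is at least $\sqrt n\,(d/(2\log n))^{O(d)}$ with high probability. The known upper bound is $O(\sqrt{n/2^d})$. Thus for $t=\sqrt n/2^g$, the required level lies between $\Omega\big(g/\log\frac{2\log n}{g}\big)$ and $O(g)$, and is determined up to a factor $O(\log\log n)$. The previous lower bound, due to Barak, Hopkins, Kelner, Kothari, Moitra and Potechin, was $\Omega(g^2/\log n)$. We prove a similar tradeoff for cliques in random hypergraphs.

We take our moments from a family of *decoy* distributions that contain no large clique. Positivity on average follows from two classical inequalities for polynomials in one variable. A noise argument then gives positivity on a typical graph. The lower bound uses no spectral estimates for random matrices.

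## 1 Introduction

A *hidden clique* is a set of $t$ vertices, chosen at random and made into a clique, in an otherwise uniformly random graph on $n$ vertices [10, 12]. For $t=\Omega(\sqrt n)$ it can be found in polynomial time. For $t=\sqrt n/2^g$ it can be found in time $n^{O(g+1)}$, by guessing $O(g)$ of its vertices and running a spectral algorithm on their common neighborhood [2].

Alon, Andoni, Kaufman, Matulef, Rubinfeld and Xie [1] used the conjectured hardness of this problem to show that almost $k$-wise independence, although testable from few samples, cannot be tested quickly. Their conjecture has $t$ as a parameter, and the distance at which testing becomes hard grows with $t$. So it matters how the cost of the problem rises as $t$ falls below $\sqrt n$, and in particular whether the exponent $O(g)$ is necessary.

We answer this question for the sum-of-squares hierarchy, up to a factor $O(\log\log n)$. Level $d$ of the hierarchy is a semidefinite program of size $n^{O(d)}$, and level $O(g)$ captures the algorithm above.

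Feige and Krauthgamer [7] showed that $d$ rounds of the weaker Lovász–Schrijver hierarchy have value about $\sqrt{n/2^d}$. For sum-of-squares, the first lower bounds are in [14, 6], and the bound $\sqrt n/\mathrm{polylog}\,n$ for level two is in [8]. Barak et al. [4] proved the bound $\sqrt n/2^{O(\sqrt{d\log n})}$ for general $d$. It determines the order of the required level when $g=\Omega(\log n)$, but it allows a constant level to succeed when $g=\sqrt{\log n}$.

### 1.1 Our Results and Techniques

We use the same relaxation as [4]. Logarithms are to base two.

**Definition 1.1 (Pseudo-clique).** *A* pseudo-clique of level $d$ *in a graph $G$ on $[n]$ is a family of real numbers $y_I$, for $I\subseteq[n]$ with $|I|\le 2d$, such that:*

1. *$y_\emptyset=1$;*
2. *$y_I=0$ unless $I$ is a clique;*
3. *the matrix $(y_{U\cup V})_{|U|,|V|\le d}$ is positive semidefinite.*

*Its* value *is $\sum_i y_{\{i\}}$. We write $\mathrm{sos}_d(G)$ for the largest possible value.*

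Level $d$ corresponds to degree $2d$. It certifies that there is no clique of size $t$ when $\mathrm{sos}_d(G)<t$. Table 1 compares the bounds for a uniformly random $G$.

**Table 1: Summary of Results for Graphs**

| | Reference | $\mathrm{sos}_d(G)$ | Level needed for $t=\sqrt n/2^g$ |
|---|---|---|---|
| Lower bound, $d=2$ | [8] | $\sqrt n/\mathrm{polylog}\,n$ | – |
| Lower bound | [4] | $\sqrt n\cdot2^{-O(\sqrt{d\log n})}$ | $\Omega(g^2/\log n)$ |
| Lower bound | this paper | $\sqrt n\cdot 2^{-O(d\log\frac{2\log n}{d})}$ | $\Omega\big(g/\log\frac{2\log n}{g}\big)$ |
| Upper bound | [2, 7] | $O(\sqrt n\cdot 2^{-d/2})$ | $O(g)$ |

#### 1.1.1 Cliques in graphs

**Theorem 1.2 (Lower bound).** *There is an absolute constant $C$ such that, for all $1\le d\le\log n$, a uniformly random graph $G$ on $n$ vertices satisfies*
$$\mathrm{sos}_d(G)\ \ge\ \sqrt n\left(\frac{d}{2\log n}\right)^{Cd}$$
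*with probability at least $1-1/n$.*

**Corollary 1.3 (Tradeoff).** *Let $1\le g\le\frac15\log n$. With probability $1-o(1)$, the least $d$ for which $\mathrm{sos}_d(G)<\sqrt n/2^g$ lies between $\Omega\big(g/\log\frac{2\log n}{g}\big)$ and $O(g)$.*

For $t=n^{1/2-\epsilon}$, the lower bound on the level rises from $\Omega(\epsilon^2\log n)$ to $\Omega\big(\frac{\epsilon}{\log(1/\epsilon)}\log n\big)$, against an upper bound of $O(\epsilon\log n)$. For $g=\sqrt{\log n}$, it rises from a constant to $\Omega(\sqrt{\log n}/\log\log n)$.

The result is not completely tight. For fixed $d$ it gives $\sqrt n/\mathrm{polylog}\,n$ rather than $\Omega(\sqrt n)$. Also, as in [4], the size of the clique is the objective. We do not treat the variant in which it is imposed as an exact constraint [16].

**Decoy distributions.** The pseudo-calibration method of [4] takes $y_I$ proportional to a truncated Fourier expansion of the hidden clique distribution, conditioned on $I$ lying in the clique. Informally, its loss arises as follows. The Fourier weight on graphs with $j$ vertices is roughly $2^{-2gj+j^2/2}/j!$, so the expansion must stop at $j=O(g)$. The truncation error is then $2^{-O(g^2)}$, and it has to be smaller than $n^{-\Omega(d)}$.

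In Section 3 we plant a much weaker structure, whose expansion can be continued to $j=\Theta(\log n)$. A small set of vertices is made active. Each active vertex has a random rank, and has a slight random preference for being adjacent to active vertices of higher rank. The vertices of $I$ are placed above all ranks and made into a clique.

The resulting distributions are not the conditionals of one joint distribution, so positivity needs a new argument. An active vertex of top rank differs from a vertex of $I$ only on its edges to $I$, and there are only $O(d)$ of these. We can therefore pass from an active vertex to a vertex of $I$ by extrapolating a polynomial of degree $O(d)$. This is why the loss is exponential in $d$ and only polynomial in the truncation parameter for each fixed $d$.

Terms with one active vertex outside $I$ resemble the correction used at level two in [8]. Choosing a planted structure so that it is hard to detect is known as quiet planting; see [3].

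**From average positivity to positivity.** The argument above shows that our moment matrix has nonnegative average correlation with squares of low degree. In Section 4 we show that, after noise is applied, it is nearly positive semidefinite on most graphs. We remove the remaining negativity by adding a small multiple of a true distribution, in the spirit of the mending step of [1].

Approximation of positive semidefinite functions by squares of low degree goes back to Lee, Raghavendra and Steurer [13]. Resampling was used to relate sum-of-squares to low-degree matrix polynomials in [9]. For the usual noise operator on the cube, [18] shows that a noisy positive semidefinite function is close to a positive semidefinite polynomial of low degree; see also [11]. We need a statement of this kind for noise acting on vertices, and we give a self-contained proof.

#### 1.1.2 Cliques in hypergraphs

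Definition 1.1 applies unchanged to $\ell$-uniform hypergraphs. Here too we determine the exponent up to a factor $O(\log\log n)$.

**Theorem 1.4 (Hypergraphs).** *Fix $\ell\ge2$, and let $G$ be a uniformly random $\ell$-uniform hypergraph on $n$ vertices.*

1. *For $1\le d\le\log n$, with probability at least $1-1/n$,*
$$\mathrm{sos}_d(G)\ge\sqrt n\left(\frac{d}{2\log n}\right)^{C_\ell\, d^{\ell-1}}.$$
2. *If $d\ge\ell-1$ and $m=n/2^{\binom{d-1}{\ell-1}}$ is at least $\sqrt n$, then $\mathrm{sos}_d(G)=O(\sqrt m)$ with probability $1-o(1)$.*

The second part is the standard argument of [2, 7], and appears in Appendix A. The first part is proved in Appendix B.

## 2 Preliminaries

A graph on $[n]$ is a vector $G$ of signs indexed by pairs, where $G_e=1$ means that $e$ is an edge. For $I\subseteq[n]$, let $K_I$ be the set of pairs inside $I$. For a set of pairs $\alpha$, let $V(\alpha)$ be the set of their endpoints. The letters $U,V$ denote subsets of $[n]$. Rows of matrices are indexed by the subsets of size at most $d$, and $M$ is the number of these subsets.

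### 2.1 Parameters

In Sections 3 and 4 we fix integers $\tau\ge d\ge1$ and $1\le n\le2^\tau$. Put $\Gamma=(2\tau/d)^d$. Then
$$\max(2\tau,2^d)\le\Gamma\le2^{2\tau},\qquad M\le(n+1)^d\le\Gamma^{2\tau}.\tag{1}$$
We set
$$\beta=\frac d{2\tau},\qquad q=\frac{\Gamma^{-2}}{\sqrt n},\qquad p=\Gamma^{-31}q,\qquad \eta=\frac{\Gamma^{-48}}e .$$
The numerical exponents are not optimized.

### 2.2 The Fourier Transform and the Bonami–Beckner Inequality

The characters $\chi_\alpha(G)=\prod_{e\in\alpha}G_e$ form an orthonormal basis for functions of a uniformly random graph. We write $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$ and $\|f\|_s=(\mathbf E|f|^s)^{1/s}$.

**Theorem 2.1 (Bonami–Beckner; see [15, Chapter 9]).** *For every real $s\ge2$,*
$$\|f\|_s^2\le\sum_\alpha(s-1)^{|\alpha|}\hat f(\alpha)^2 .$$

### 2.3 Polynomials in One Variable

**Fact 2.2.** *Let $P$ be a real polynomial of degree at most $D$, where $D\ge1$.*

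1. *If $P\ge0$ on an interval, then its maximum there is at most $8D^2$ times its average there.*
2. *If $0<\beta\le1$, then $|P(1)|\le(4/\beta)^D\max_{[0,\beta]}|P|$.*

For the first part, rescale the interval to $[0,1]$. Markov's inequality for polynomials gives $|P'|\le2D^2\max P$, so $P\ge\frac12\max P$ on an interval of length $1/(4D^2)$. The second part is Chebyshev's extremal inequality, together with the bound $(2x)^D$ on the Chebyshev polynomial of degree $D$ at $x\ge1$. Both inequalities are in [5, Chapter 5].

## 3 Decoy distributions

In this section we define the distributions that supply our moments, and prove that the moments are positive on average.

**Definition 3.1 (Decoy distributions).** *Each vertex $v$ independently receives a* state *$\xi_v$. With probability $1-q$ it is* idle. *With probability $q$ it is* active, *and then its state consists of a rank $r_v$ and a set $N_v\subseteq[n]$, chosen independently as follows.*

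- *The rank $r_v$ is uniform in $[0,1]$.*
- *A* strength *$a_v$ is drawn uniformly from $[0,\beta]$. Each vertex is then put in $N_v$ independently with probability $a_v$.*

*There is one further state, of probability zero. A* marked *vertex is active, with $r_v=2$ and $N_v=[n]$.*

*A pair is* forced *if both endpoints are active and they can be named $u,v$ so that $r_u\le r_v$ and $v\in N_u$. The graph $G$ is obtained from an independent uniform graph $G^0$ by making every forced pair an edge.*

*For $I\subseteq[n]$, let $\mu_I$ be the law of $G$ when the vertices of $I$ are marked and the other states are random.*

Under $\mu_I$, the set $I$ is always a clique. All other correlations are weak.

**Lemma 3.2 (Biases).** *The bias $b_I(\alpha)=\mathbf E_{\mu_I}\chi_\alpha$ depends on $\alpha$ only through $\alpha\setminus K_I$, and*
$$0\le b_I(\alpha)\le q^{|V(\alpha)\setminus I|}\,\beta^{|\alpha\setminus K_I|}.$$

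*Proof.* Averaging over $G^0$ shows that $b_I(\alpha)$ is the probability that every pair of $\alpha$ is forced. Pairs in $K_I$ are always forced. The event requires all of $V(\alpha)\setminus I$ to be active. Condition on this, and on the ranks and strengths. Almost surely, each pair in $\alpha\setminus K_I$ has a unique endpoint $u$ of lower rank, and $u\notin I$. That pair is forced with probability $a_u\le\beta$, independently of the other pairs. □

The main result of this section is the following.

**Theorem 3.3 (Positivity on average).** *For each $U$ with $|U|\le d$, let $f_U$ be a linear combination of characters $\chi_\alpha$ with $|V(\alpha)|\le\tau$. Then*
$$\sum_{U,V}p^{|U\cup V|}\,\mathbf E_{\mu_{U\cup V}}[f_Uf_V]\ \ge\ 0 .$$

The sum would be a sum of squares if marking $V$ had no effect on $f_U$. We first bound the effect of marking a vertex, and then show that the squares dominate.

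### 3.1 The Marking Lemma

In the rest of this section, we work with bounded functions of $(G^0,\xi_1,\dots,\xi_n)$. They are defined pointwise, including at marked states. Inner products and norms are those of $L^2$ for uniform $G^0$ and random states. A function of $G$ is viewed as such a function through Definition 3.1.

Let $E_v$ be the operator that averages over $\xi_v$, and let $\Theta_v$ be the operator that substitutes the marked state for $\xi_v$. Put
$$D_v=\Theta_v-E_v .$$
Operators belonging to different vertices commute. A set as a subscript denotes the product over its elements.

Let $\mathcal H_m$ be the linear span of the *generators*
$$E_J\Theta_U\chi_\alpha,\qquad |V(\alpha)|\le\tau,\quad |U|\le m,\quad J\cap U=\emptyset .$$
Each generator depends on at most $\tau$ states. The operator $E_v$ preserves $\mathcal H_m$, and $\Theta_v$ maps $\mathcal H_m$ into $\mathcal H_{m+1}$.

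**Lemma 3.4 (Marking Lemma).** *Let $\Lambda=\Gamma^{26}/q$. Every $H\in\mathcal H_{2d}$ satisfies*
$$\sum_v\|D_vH\|^2\le\Lambda\|H\|^2 .$$

*Proof.* We use the Efron–Stein decomposition
$$H=\sum_TH^T,\qquad H^T=\prod_{u\in T}(\mathrm{Id}-E_u)\prod_{u\notin T}E_u\,H .$$
The functions $H^T$ are orthogonal, belong to $\mathcal H_{2d}$, and vanish identically when $|T|>\tau$.

If $v\notin T$, then $D_vH^T=0$. If $v\in T$, then $D_vH^T=\Theta_vH^T$. This function depends only on $G^0$ and the states in $T\setminus\{v\}$, and is annihilated by $E_u$ for each $u\in T\setminus\{v\}$. For fixed $v$, these functions are therefore orthogonal, and
$$\sum_v\|D_vH\|^2=\sum_{|T|\le\tau}\ \sum_{v\in T}\|\Theta_vH^T\|^2 .\tag{2}$$

Fix $T$ and $v\in T$, and write $h=H^T$. For $r,a\in[0,1]$, let $\mathbf E_{r,a}$ denote expectation when $v$ is active with rank $r$ and strength $a$, and everything else is random as usual. Define
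$$\Phi(r,a)=\mathbf E_{r,a}\big[h^2\cdot\mathbf 1\{\text{every active }u\in T\setminus\{v\}\text{ has }r_u<r\}\big].$$
Then $\Phi\ge0$. If $\bar\Phi$ is its average on $[0,1]\times[0,\beta]$, then
$$q\,\bar\Phi\le\|h\|^2 .\tag{3}$$

Expand $h^2$ as a linear combination of products $(E_J\Theta_U\chi_\alpha)(E_{J'}\Theta_{U'}\chi_{\alpha'})$. In each product, realize $E_J$ and $E_{J'}$ using independent copies of the states. We claim three properties of $\Phi$.

*(a) For fixed $a$, the function $\Phi(r,a)$ is a polynomial in $r$ of degree at most $3\tau$.*

Each product, together with the indicator, involves at most $3\tau$ independent states other than $\xi_v$. It depends on the ranks only through their relative order. Suppose that $j$ of these states are active. A given order in which $i$ of their ranks lie below $r$ has probability $r^i(1-r)^{j-i}/(i!\,(j-i)!)$. This proves (a).

*(b) The function $\Phi(1,a)$ is a polynomial in $a$ of degree at most $4d$.*

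When $r=1$, almost surely $v$ outranks every other unmarked vertex, and the indicator equals one. Consider a generator $E_J\Theta_U\chi_\alpha$ that depends on $\xi_v$, and a pair $\{u,v\}$.

- If $u\notin U$, the pair is forced exactly when $u$ is active and $v\in N_u$.
- If $u\in U$, the pair is forced exactly when $u\in N_v$.

So a product of two generators depends on $N_v$ only through $N_v\cap(U\cup U')$. This is a set of at most $4d$ independent bits, each of mean $a$, which proves (b).

*(c) $\Phi(1,1)=\|\Theta_vh\|^2$.*

When $a=1$ we have $N_v=[n]$. The two rules in (b) are then exactly the rules for a marked vertex $v$.

Apply both parts of Fact 2.2 to $\Phi(1,\cdot)$, and then the first part to each $\Phi(\cdot,a)$. Together with (3), this gives
$$\|\Theta_vh\|^2=\Phi(1,1)\le(4/\beta)^{4d}\cdot128d^2\cdot72\tau^2\cdot\bar\Phi\le\frac{9216\,\tau^4\,\Gamma^{12}}q\,\|h\|^2 .$$
Here we used $(4/\beta)^{4d}=2^{8d}\Gamma^4\le\Gamma^{12}$. Substitute this into (2). Since $|T|\le\tau$ and $9216\,\tau^5=288(2\tau)^5\le\Gamma^{14}$, the lemma follows. □

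For $H\in\mathcal H_d$ and $i\le d$, we may apply the lemma $i$ times. Each set of size $i$ arises in $i!$ orders, so
$$\sum_{|A|=i}\|D_AH\|^2\le\frac{\Lambda^i}{i!}\|H\|^2 .\tag{4}$$

### 3.2 Proof of Theorem 3.3

Let $Q$ be the sum in the theorem. Put
$$h_U=\Theta_Uf_U,\qquad H_S=\sum_{U\supseteq S}p^{|U|}h_U,\qquad \Delta_v=\Theta_v-\mathrm{Id},\qquad\theta=\frac1p-1 .$$
The function $H_S$ lies in $\mathcal H_d$, does not depend on the states in $S$, and is zero when $|S|>d$. We have
$$\mathbf E_{\mu_{U\cup V}}[f_Uf_V]=\langle\Theta_Vh_U,\Theta_Uh_V\rangle=\sum_{A\subseteq V}\sum_{B\subseteq U}\langle\Delta_Ah_U,\Delta_Bh_V\rangle$$
and
$$p^{|U\cup V|}=p^{|U|+|V|}\sum_{C\subseteq U\cap V}\theta^{|C|}.$$

Since $\Delta_vh_U=0$ for $v\in U$, only pairwise disjoint $A,B,C$ contribute. Summing over $U\supseteq B\cup C$ and $V\supseteq A\cup C$ gives
$$Q=\sum_{A,B,C\text{ disjoint}}\theta^{|C|}\,\langle\Delta_AH_{B\cup C},\ \Delta_BH_{A\cup C}\rangle .$$
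The second function does not depend on the states in $A$, so we may apply $E_A$ to the first without changing the inner product. Likewise we may apply $E_B$ to the second. As $E_v\Delta_v=D_v$,
$$Q=\sum_{A,B,C\text{ disjoint}}\theta^{|C|}\,\langle D_AH_{B\cup C},\ D_BH_{A\cup C}\rangle .\tag{5}$$

Define $x_c\ge0$ by $x_c^2=\theta^c\sum_{|S|=c}\|H_S\|^2$. The terms of (5) with $A=B=\emptyset$ add up to $\sum_cx_c^2$.

Now consider the terms with $|A|=i$, $|B|=j$ and $|C|=c$. They vanish unless $i+c\le d$ and $j+c\le d$. A set of size $j+c$ splits into $B$ and $C$ in at most $d^j/j!$ ways. So (4) gives
$$\sum_{A,B,C}\|D_AH_{B\cup C}\|^2\le\frac{\Lambda^id^j}{i!\,j!}\,\theta^{-j-c}x_{j+c}^2 ,$$
and a symmetric bound holds for the other factor. By the Cauchy–Schwarz inequality, these terms have total absolute value at most
$$\frac{z^{i+j}}{i!\,j!}\,x_{i+c}\,x_{j+c},\qquad\text{where } z=\sqrt{d\Lambda/\theta}.$$

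We have $z^2\le2d\Lambda p\le\Gamma^{-4}\le1/16$. Also $\sum_cx_{i+c}x_{j+c}\le\sum_cx_c^2$. Summing over $(i,j)\ne(0,0)$ yields
$$Q\ge\big(1-(e^{2z}-1)\big)\sum_cx_c^2\ge0 .\qquad\square$$

## 4 Constructing the pseudo-clique

In this section we prove Theorem 1.2. Expectations and norms now refer to a uniformly random graph $G$. For matrix-valued functions of $G$, we write $\langle A,B\rangle=\mathbf E\,\mathrm{tr}(A^{\mathsf T}B)$.

We first truncate the densities of the distributions $\mu_I$. We then apply noise, which makes the moment matrix nearly positive semidefinite. Finally we mend it.

### 4.1 Truncation

For $|I|\le2d$, define
$$w_I=p^{|I|}\sum_{\alpha:\ |V(\alpha)\cup I|\le2\tau}b_I(\alpha)\chi_\alpha,\qquad W=(w_{U\cup V})_{U,V}.$$
Let $\mathcal A_I$ be the family of those $\alpha$ in this sum that are disjoint from $K_I$. By Lemma 3.2,
$$w_I=p^{|I|}\kappa_I\sum_{\alpha\in\mathcal A_I}b_I(\alpha)\chi_\alpha,\qquad\text{where }\kappa_I=\prod_{e\in K_I}(1+G_e).\tag{6}$$
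The factor $\kappa_I$ vanishes unless $I$ is a clique.

In a matrix-valued function $F$, a term $\chi_\alpha$ in row $U$ has *width* $|V(\alpha)\cup U|$. Suppose that all terms of $F$ have width at most $\tau$. Then every character $\chi_\gamma$ in the $(U,V)$ entry of $FF^{\mathsf T}$ satisfies $|V(\gamma)\cup U\cup V|\le2\tau$. Hence the truncation does not affect $\langle W,FF^{\mathsf T}\rangle$. Applying Theorem 3.3 to each column gives
$$\langle W,FF^{\mathsf T}\rangle\ge0\quad\text{whenever all terms of }F\text{ have width at most }\tau .\tag{7}$$

**Lemma 4.1 (Norm bound).** *Let $s=4\tau/d$. For every $|I|\le2d$ and $j\ge0$,*
$$\sum_{\alpha\in\mathcal A_I:\ |V(\alpha)\setminus I|=j}s^{|\alpha|}\,b_I(\alpha)^2\le2^{-j}.$$
*Consequently $\|w_I\|_s\le\Gamma^{2\tau}$.*

*Proof.* There are at most $n^j$ choices for $V(\alpha)\setminus I$. For each choice, at most $2\tau j$ pairs are available to $\alpha$. Since $s\beta^2=d/\tau$, Lemma 3.2 bounds the sum by
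$$n^jq^{2j}(1+s\beta^2)^{2\tau j}\le(\Gamma^{-4}e^{2d})^j\le\Gamma^{-j}\le2^{-j}.$$
By Theorem 2.1, the sum in (6) has $s$-norm at most $\sqrt2$. Also $\kappa_I\le2^{2d^2-d}$. Hence $\|w_I\|_s\le2^{2d^2}\le\Gamma^{2\tau}$. □

### 4.2 Noise

Let $0\le\rho\le1$. Choose $X\subseteq[n]$ by keeping each vertex independently with probability $\rho$. Let $G'$ agree with $G$ on $K_X$, and with an independent uniform graph $\tilde G$ elsewhere. Let $\Pi_X$ be the diagonal projection onto the rows $U\subseteq X$. Define
$$\mathcal S_\rho F(G)=\mathbf E_{X,\tilde G}\big[\Pi_XF(G')\big],\qquad\mathcal T_\rho A(G)=\mathbf E_{X,\tilde G}\big[\Pi_XA(G')\Pi_X\big].$$

The operator $\mathcal S_\rho$ multiplies a term of width $N$ by $\rho^N$. The operator $\mathcal T_\rho$ multiplies the coefficient of $\chi_\alpha$ in entry $(U,V)$ by $\rho^{|V(\alpha)\cup U\cup V|}$. In particular, $\mathcal T_\rho$ is self-adjoint and $\mathcal T_\rho\mathcal T_\sigma=\mathcal T_{\rho\sigma}$.

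Our candidate moment matrix is $Y=\mathcal T_\eta W$. By (6), its entries are $y_{U\cup V}$, where
$$y_I=(\eta p)^{|I|}\kappa_I\,u_I,\qquad u_I=\sum_{\alpha\in\mathcal A_I}\eta^{|V(\alpha)\setminus I|}\,b_I(\alpha)\chi_\alpha .\tag{8}$$

**Theorem 4.2 (Near positivity).** $\ \mathbf E\max\big(0,-\lambda_{\min}(Y)\big)\le3\Gamma^{-11\tau}$.

We pair $Y$ with the projection onto its negative eigenspace, and move the noise onto that projection. The first lemma below shows that any amount of noise splits off a smoothed square and halves the bound on what remains. The second shows that (7) nearly holds for smoothed squares, after further noise.

**Lemma 4.3.** *Suppose that $0\preceq A(G)\preceq\mathrm{Id}$ for all $G$. Let $0\le\sigma\le1$ and $B=\mathcal S_\sigma\sqrt A$. Then*
$$\mathcal T_\sigma A=BB^{\mathsf T}+\tfrac12A',\qquad\text{where }0\preceq A'(G)\preceq\mathrm{Id}\text{ for all }G .$$

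*Proof.* Fix $G$, and let $Z=\Pi_X\sqrt{A(G')}$. Then $\mathcal T_\sigma A=\mathbf E\,ZZ^{\mathsf T}$ and $B=\mathbf E\,Z$. Hence
$$0\preceq\mathcal T_\sigma A-BB^{\mathsf T}=\mathbf E\,(Z-B)(Z-B)^{\mathsf T}\preceq\mathbf E\,(Z-\tfrac12\mathrm{Id})(Z-\tfrac12\mathrm{Id})^{\mathsf T}.$$
Now write
$$Z-\tfrac12\mathrm{Id}=\Pi_X\big(\sqrt{A(G')}-\tfrac12\mathrm{Id}\big)-\tfrac12(\mathrm{Id}-\Pi_X).$$
The two summands have orthogonal ranges, and each has operator norm at most $1/2$. So the squared operator norm of $Z-\frac12\mathrm{Id}$ is at most $1/2$. □

**Lemma 4.4.** *Let $S(G)$ be an $M\times M$ matrix of operator norm at most one for all $G$. Let $L\ge1$ and $B=\mathcal S_{e^{-1/L}}S$. Then for every $0\le\rho\le1$,*
$$\langle W,\mathcal T_\rho(BB^{\mathsf T})\rangle\ge-\Gamma^{10\tau}(\rho L)^{\tau/2}.$$

*Proof.* For fixed $X$ and $\tilde G$, put $F(G)=\Pi_XB(G')$. Then $\mathcal T_\rho(BB^{\mathsf T})=\mathbf E_{X,\tilde G}\,FF^{\mathsf T}$, and all entries of $F$ lie in $[-1,1]$. Write $F=F^0+F^1$, where $F^0$ consists of the terms of width at most $\tau$.

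We first show that $F^1$ is small. By orthogonality of the characters of $\tilde G$, each entry satisfies
$$\mathbf E_{X,\tilde G}\|F^1_{Uj}\|_2^2=\sum_\alpha\hat B_{Uj}(\alpha)^2\,\Pr_X\big[U\subseteq X\text{ and }|V(\alpha\cap K_X)\cup U|>\tau\big].$$
Let $N=|V(\alpha)\cup U|$. The event requires $X$ to contain at least $\tau$ of these $N$ vertices, so its probability is at most $(\rho N)^\tau/\tau!$. Moreover,
$$\hat B_{Uj}(\alpha)^2=e^{-2N/L}\hat S_{Uj}(\alpha)^2\qquad\text{and}\qquad e^{-2N/L}\frac{N^\tau}{\tau!}\le L^\tau .$$
Since $\|S_{Uj}\|_2\le1$, we obtain
$$\mathbf E_{X,\tilde G}\|F^1_{Uj}\|_2\le(\rho L)^{\tau/2}.\tag{9}$$

Next we bound $F^0$. Let $s=4\tau/d\ge4$, and define $s'$ by $1/s+1/s'=1/2$. Then $s'-1=1+4/(s-2)\le1+2d/\tau$. An entry of $F^0$ has $2$-norm at most one, and each of its characters has at most $\tau^2/2$ pairs. By Theorem 2.1,
$$\|F^0_{Uj}\|_{s'}\le(1+2d/\tau)^{\tau^2/4}\le e^{d\tau/2}\le\Gamma^\tau .$$

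Finally, write
$$FF^{\mathsf T}=F^0(F^0)^{\mathsf T}+F^1F^{\mathsf T}+F^0(F^1)^{\mathsf T}.$$
By (7), the first term has nonnegative inner product with $W$. The other two inner products are sums over $M^3$ triples $(U,V,j)$. Hölder's inequality and Lemma 4.1 give
$$\big|\mathbf E\,[w_{U\cup V}F^1_{Uj}F_{Vj}]\big|\le\Gamma^{2\tau}\|F^1_{Uj}\|_2,\qquad\big|\mathbf E\,[w_{U\cup V}F^0_{Uj}F^1_{Vj}]\big|\le\Gamma^{3\tau}\|F^1_{Vj}\|_2 .$$
Average over $X$ and $\tilde G$, and use (9) together with $M^3(\Gamma^{2\tau}+\Gamma^{3\tau})\le\Gamma^{10\tau}$. □

*Proof of Theorem 4.2.* Let $A_0(G)$ be the orthogonal projection onto the negative eigenspace of $Y(G)$. It suffices to show that $\langle Y,A_0\rangle\ge-3\Gamma^{-11\tau}$.

Put $L=34\tau^2$, $\sigma=e^{-1/L}$ and $\rho=\Gamma^{-48}$, so that $\eta=\rho\sigma^L$. By (1), we have $L\le\Gamma^6$ and $2^{-L}\le\Gamma^{-17\tau}$.

Repeated use of Lemma 4.3 gives functions $0\preceq A_j\preceq\mathrm{Id}$ with
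$$\mathcal T_\sigma A_j=B_jB_j^{\mathsf T}+\tfrac12A_{j+1},\qquad B_j=\mathcal S_\sigma\sqrt{A_j}.$$
With $\rho_j=\rho\sigma^{L-1-j}\le\rho$, it follows that
$$\langle Y,A_0\rangle=\langle W,\mathcal T_\rho\mathcal T_\sigma^LA_0\rangle=\sum_{j=0}^{L-1}2^{-j}\langle W,\mathcal T_{\rho_j}(B_jB_j^{\mathsf T})\rangle+2^{-L}\langle W,\mathcal T_\rho A_L\rangle .$$
Since $\rho L\le\Gamma^{-42}$, Lemma 4.4 shows that the sum over $j$ is at least $-2\Gamma^{-11\tau}$. The entries of $\mathcal T_\rho A_L$ lie in $[-1,1]$, so the last term has absolute value at most $2^{-L}M^2\Gamma^{2\tau}\le\Gamma^{-11\tau}$. □

### 4.3 Mending: proof of Theorem 1.2

We first obtain the bound with constant probability.

**Proposition 4.5.** *With probability at least $1/2$, we have $\mathrm{sos}_d(G)\ge\sqrt n\,\Gamma^{-86}$.*

*Proof.* Every nonempty $\alpha\in\mathcal A_I$ has a vertex outside $I$. So Lemma 4.1 shows that the function $u_I$ in (8) satisfies $\|u_I-1\|_2\le\eta$. The same bound holds for the average $\frac1n\sum_iu_{\{i\}}$. By Markov's inequality and Theorem 4.2, the three conditions
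$$0\le y_\emptyset\le2,\qquad\sum_iy_{\{i\}}\ge\tfrac12\eta pn,\qquad Y\succeq-M^{-3}\,\mathrm{Id}$$
hold together except with probability at most $\eta^2+4\eta^2+3\Gamma^{-5\tau}<1/2$. Fix a graph for which they hold.

Let $z_I$ be the number of cliques $J\supseteq I$ with $|J|\le d$, where the empty set counts as a clique. Let $Z=(z_{U\cup V})$. Both $y_I$ and $z_I$ vanish unless $I$ is a clique. In particular, the rows and columns of $Y$ and $Z$ indexed by non-cliques are zero.

Let $c$ be a vector indexed by the cliques of size at most $d$. For each such clique $J$, put $\varphi_J=\sum_{U\subseteq J}c_U$. Then $c^{\mathsf T}Zc=\sum_J\varphi_J^2$. Möbius inversion gives $c_U=\sum_{J\subseteq U}(-1)^{|U\setminus J|}\varphi_J$, and so
$$\|c\|^2\le M^2\,c^{\mathsf T}Zc .$$
It follows that $Y+Z/M\succeq0$.

Since $1\le z_\emptyset\le M$, we have $0<y_\emptyset+z_\emptyset/M\le3$. Dividing $y+z/M$ by this number gives a pseudo-clique of level $d$. Its value is at least
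$$\frac{\eta pn}6=\frac{\sqrt n\,\Gamma^{-81}}{6e}\ge\sqrt n\,\Gamma^{-86}.\qquad\square$$

To prove Theorem 1.2, take $\tau=\lceil\log n\rceil$. Choose $\tau$ disjoint sets of vertices, each of size $\lfloor n/\tau\rfloor\ge n/(2\tau)\ge n/\Gamma$. The subgraphs they induce are independent, and a pseudo-clique in any one of them extends by zeros to $G$.

Apply Proposition 4.5 to each subgraph. With probability at least $1-2^{-\tau}\ge1-1/n$, we get $\mathrm{sos}_d(G)\ge\sqrt n\,\Gamma^{-87}$. Finally,
$$\Gamma\le\left(\frac{4\log n}d\right)^d\le\left(\frac{2\log n}d\right)^{2d},$$
so the theorem holds with $C=174$. □

## A The upper bound and the tradeoff

### A.1 Proof of the second part of Theorem 1.4

Let $y$ be a pseudo-clique of level $d$ and value $\omega$. The assumption $m\ge\sqrt n$ implies $d=O(\log n)=O(\sqrt m)$, so we may assume that $\omega>d$.

Positive semidefiniteness gives $\sum_{i,j}y_{\{i,j\}}\ge\omega^2$, where the sum is over ordered pairs and includes $i=j$. It also shows that $y_{\{i\}}=0$ implies $y_{\{i,j\}}=0$. So some $i$ satisfies $y_{\{i\}}>0$ and $\sum_jy_{\{i,j\}}\ge\omega\,y_{\{i\}}$. If $d\ge2$, the numbers $y_{I\cup\{i\}}/y_{\{i\}}$, for $I$ not containing $i$, form a positive semidefinite moment matrix of level $d-1$. Their value is at least $\omega-1$.

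After $d-1$ such steps we have a clique $S$ of size $d-1$. The numbers $y'_I=y_{I\cup S}/y_S$, for $I$ disjoint from $S$, have level one and value $\omega'\ge\omega-d+1$.

Let $N(S)$ be the set of $i\notin S$ such that every $\ell$-subset of $S\cup\{i\}$ containing $i$ is an edge. Then $y'_I=0$ unless $I\subseteq N(S)$. Fix $S_0\subseteq S$ of size $\ell-2$. Define a matrix $P$ indexed by $N(S)$, with $P_{ii}=1$ and $P_{ij}=G_{S_0\cup\{i,j\}}$ for $i\ne j$. Since $y'_{\{i,j\}}=0$ whenever $P_{ij}=-1$,
$$\omega'^2\le\sum_{i,j}y'_{\{i,j\}}=\sum_{i,j}P_{ij}\,y'_{\{i,j\}}\le\|P\|\,\omega'.$$

It remains to bound $\|P\|$ for every set $S$ of size $d-1$. For fixed $S$, the Chernoff bound gives $|N(S)|\le2m$ except with probability $e^{-\Omega(m)}$. The set $N(S)$ depends only on $\ell$-sets with one vertex outside $S$. So, given $N(S)$, the entries of $P$ above the diagonal are independent uniform signs. A symmetric matrix of this kind with at most $2m$ rows has norm $O(\sqrt m)$ except with probability $e^{-\Omega(m)}$ [17, Section 4.4].

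A union bound over the $n^{O(\log n)}$ sets $S$ gives $\omega\le d+O(\sqrt m)=O(\sqrt m)$ with probability $1-o(1)$. □

### A.2 Proof of Corollary 1.3

For the upper bound, apply Section A.1 with $\ell=2$ and $d=2g+O(1)$. The condition $m\ge\sqrt n$ holds for large $n$, since $g\le\frac15\log n$.

For the lower bound, let $x=(2\log n)/g\ge2$ and $d_0=cg/\log x$, where $c>0$ is a small constant. The function $d\log\frac{2\log n}d$ is increasing on $(0,d_0]$. So for $d\le d_0$,
$$Cd\log\frac{2\log n}d\le Ccg\,\frac{\log\big(x(\log x)/c\big)}{\log x}\le Cc\Big(2+\log\frac1c\Big)g\le g .$$
If $d_0<1$, there is nothing to prove. Otherwise Theorem 1.2 gives $\mathrm{sos}_{\lfloor d_0\rfloor}(G)\ge\sqrt n/2^g$ with probability at least $1-1/n$. Since $\mathrm{sos}_d$ is nonincreasing in $d$, the least successful level exceeds $d_0$. □

## B The lower bound for hypergraphs

We prove the first part of Theorem 1.4. Constants in this appendix may depend on $\ell$. Put
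$$D=d^{\ell-1},\qquad\Gamma=(2\tau/d)^D,\qquad\beta=(d/2\tau)^{\ell-1},\qquad s=4/\beta .$$
Then $\Gamma\ge\max(2\tau,2^D)$, $\log\Gamma\le2\tau^{\ell-1}$ and $M\le\Gamma^{2\tau}$.

Replace pairs by $\ell$-sets throughout. In Definition 3.1, the set $N_v$ becomes a family of $(\ell-1)$-sets, each included independently with probability $a_v$. For a marked vertex, it contains all of them. An $\ell$-set $e$ is forced if all its vertices are active and $e\setminus\{v\}\in N_v$ for a vertex $v\in e$ of least rank. Lemma 3.2 holds with the same proof.

The fact that edges are pairs entered the remaining estimates in only three places.

1. **Properties (b) and (c) in Lemma 3.4.** Suppose that $v$ has rank one. An $\ell$-set containing $v$ and another unmarked vertex is decided without reference to $N_v$, exactly as if $v$ were marked. So a generator reads $N_v$ only on the $(\ell-1)$-subsets of $U$. Thus (c) still holds, and $\Phi(1,a)$ has degree at most $2(2d)^{\ell-1}=O(D)$. Since $(4/\beta)^{O(D)}=\Gamma^{O(1)}$, the lemma holds with $\Lambda=\Gamma^{O(1)}/q$. Theorem 3.3 then holds for $p=\Gamma^{-c_1}q$, where $c_1$ is a sufficiently large constant.

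2. **Lemma 4.1.** At most $j(2\tau)^{\ell-1}$ sets are available to $\alpha$, and $(1+s\beta^2)^{(2\tau)^{\ell-1}}\le e^{4D}\le\Gamma^6$. So the first bound holds with $q=\Gamma^{-4}/\sqrt n$. Since $\kappa_I\le2^{(2d)^\ell}$, we get $\|w_I\|_s\le\Gamma^{O(\tau)}$.

3. **The bound on $F^0$ in Lemma 4.4.** A character of width at most $\tau$ has at most $\tau^\ell$ sets, and $s'-1\le1+8/s=1+2\beta$. Hence $\|F^0_{Uj}\|_{s'}\le e^{\beta\tau^\ell}\le e^{D\tau}\le\Gamma^{2\tau}$. The error in that lemma becomes $\Gamma^{O(\tau)}(\rho L)^{\tau/2}$.

Now take $L=c_2\tau^\ell$ for a sufficiently large integer $c_2$, so that $L\le\Gamma^{O(1)}$. Then take $\rho=\Gamma^{-c_3}$ for a sufficiently large constant $c_3$, and put $\eta=\rho/e$. The proof of Theorem 4.2 again gives the bound $3\Gamma^{-11\tau}$.

The argument of Section 4.3 now yields $\mathrm{sos}_d(G)\ge\sqrt n\,\Gamma^{-O(1)}$ with probability at least $1-1/n$. For $\tau=\lceil\log n\rceil$, this is the claimed bound. □
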